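\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=3pt,topsep=5pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\score}{score}

\title{Retroactivity Can Force Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\em Retroactivity} is the machine-unlearning requirement that the answers following a deletion be distributed as though the deleted records never arrived. E.~Cohen et al.~(2026) proved that it can raise the error of continual $(\eps,\delta)$-differential privacy (DP) from polylogarithmic to polynomial in the horizon $T$, when $\delta$ is polynomially small. We show that it can force the disclosure of almost all the data that remain.

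We construct a scalar function that has a continually DP algorithm with error $O(\log^3T)$, yet every retroactive algorithm for it with error at most $T^{1/16}/{\rm polylog}(T)$ admits a reconstruction attack. The attacker is computationally unbounded, knows a random $o(1)$ fraction of $n\ge T^{5/8}$ secret records, and inserts and deletes only records of its own. It recovers a $1-o(1)$ fraction of the secret records exactly, with probability $1-\beta-\eta-o(1)$, where $\beta$ and $\eta$ are the failure parameters of accuracy and of retroactivity. If the algorithm is also continually $(O(1),\delta)$-DP, then $\beta+\delta+\eta\ge1-o(1)$. This inequality is tight.
\end{abstract}

\section{Introduction}

A system that publishes statistics about a changing database may be asked to protect the people in it and to forget those who leave. The first request is captured by differential privacy (DP) under continual observation~\cite{DNPR10,CSS11}. The second is the subject of machine unlearning~\cite{CY15}. Kaplan et al.~\cite{KKMNS26} formalized it as {\em retroactivity}, after~\cite{DIL07}, and asked whether it costs accuracy on top of privacy. E.~Cohen et al.~\cite{CDK26} showed that it does. Their \textsf{CappedCount} function has polylogarithmic error under continual DP over $T$ steps, and error $\Omega(T^{1/18})$ once retroactivity is added.

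That lower bound concerns $(1,1/T)$-DP, so it leaves room for a compromise: keep accuracy and retroactivity, and accept a weaker privacy guarantee. For \textsf{CappedCount} the compromise is available. As we observe below, there is an exactly retroactive algorithm with error $O(\sqrt{\log T})$ whose answers ignore a random $99\%$ of the records. Can one always protect most of the records in this way, provided that the function is easy under continual DP?

We show that one cannot. We give a function that is easy under continual DP and for which every accurate retroactive algorithm permits reconstruction in the style of Dinur and Nissim~\cite{DN03}: an attacker who knows a vanishing random fraction of the secret records learns nearly all the rest. Since an accurate private algorithm exists, the disclosure is a consequence of the requirement to forget.

\subsection{The Model}

We use the model of~\cite{CDK26}. A stream $\mathbf u$ consists of $T$ updates to a database that starts empty. An update inserts a record, requests the deletion of an occurrence named by its record and insertion time, or does nothing (a no-op). A request naming an absent occurrence is ignored. The database $D_t(\mathbf u)$ consists of the occurrences that survive at time $t$, with their insertion times. Two streams are {\em neighbors} if one results from turning a single update of the other into a no-op. Their databases can then differ only in the presence of one fixed occurrence.

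An algorithm $A$ is randomized and online, and outputs a real number $A_t$ after update $t$. We write $X\approx_{\eps,\delta}X'$ if $\Prb[X\in E]\le e^\eps\Prb[X'\in E]+\delta$ for all events $E$, and likewise with $X$ and $X'$ exchanged.

\begin{definition}
An algorithm $A$ is
\begin{enumerate}
\item {\em continually $(\eps,\delta)$-DP} if $A_{1:T}(\mathbf u)\approx_{\eps,\delta}A_{1:T}(\mathbf u')$ for all neighbors $\mathbf u,\mathbf u'$;
\item {\em $(\rho,\eta)$-retroactive} if $A_{t_0:T}(\mathbf u)\approx_{\rho,\eta}A_{t_0:T}(\mathbf u')$ whenever $D_t(\mathbf u)=D_t(\mathbf u')$ for all $t\ge t_0$, and {\em exactly retroactive} if this holds with $\rho=\eta=0$;
\item {\em $(\Delta,\beta)$-accurate} for $F$ if, on each fixed stream, $\max_t|A_t-F(D_t)|\le\Delta$ with probability at least $1-\beta$.
\end{enumerate}
\end{definition}

\subsection{Our Results}

Our function has an integer parameter $\ell$ with $\ln T\le\ell\le T^{1/200}$. The main case is $\ell=\lceil\ln T\rceil$. Throughout, $T$ exceeds a sufficiently large absolute constant. Let $m$ be the largest multiple of $2\ell^2$ that is at most $T^{5/16}$, and put
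\[
k=2\ell^2,\qquad n=km^2,\qquad \alpha=\ell^4T^{13/32},\qquad
\Lambda=\lceil T^{1/16}/\ell^5\rceil,\qquad \Delta=T^{1/16}/\ell^7 .
\]
Then $m\ge T^{5/16}/2$ and $T^{5/8}\le n\le T$. Let $\Sigma=\{0,1\}^\ell$, and let $U$ be the set of pairs $(G,z)$ in which $G$ is a $k$-subset of $[n]$ and $z\in\Sigma^G$. There are three kinds of records.
\begin{itemize}
\item A {\em point} is a pair in $[n]\times\Sigma$, consisting of a slot and a value. Let $x_i(D)$ be the bitwise XOR of the values of the points of $D$ in slot $i$.
\item A {\em group} is a $k$-subset of $[n]$. An occurrence of a group is {\em isolated} if it is disjoint from every other group occurrence in $D$.
\item A {\em query} is a function $q:U\to\{-1,0,1\}$. Let $c_q(D)$ be its multiplicity in $D$.
\end{itemize}
The {\em table} of $D$ lists the isolated groups together with the values in their slots:
\[
V(D)=\{(G,x_G(D)):G\text{ is isolated in }D\}\subseteq U .
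\]
Writing $q(V)=\sum_{v\in V}q(v)$, we define the \textsf{GroupCount} function by
\[
\boxed{F(D)=\max\Bigl\{0,\ \max_q\,\min\bigl\{c_q(D),\ q(V(D))/\alpha,\ \Lambda\bigr\}\Bigr\}.}
\]
It is defined on every database and does not use insertion times. The next three statements take $\ell=\lceil\ln T\rceil$ and constant $\eps,\rho$.

\begin{theorem}[Positive result, informal]
\textsf{GroupCount} has a continually $(1,T^{-100})$-DP algorithm with error $O(\log^3T)$.
\end{theorem}

\begin{theorem}[Negative result, informal]
Let $A$ be $(\rho,\eta)$-retroactive and $(\Delta,\beta)$-accurate for \textsf{GroupCount}, and let the stream begin with one secret point in each slot. A computationally unbounded attacker, given a random $o(1)$ fraction of these points, can insert and delete groups and queries so as to recover a $1-o(1)$ fraction of them with probability $1-\beta-\eta-o(1)$.
\end{theorem}

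Always answering zero has error at most $\Lambda$, so the error threshold $\Delta$ is optimal for this function up to a factor $O(\log^2T)$. The success probability is optimal too, as the following consequence shows.

\begin{corollary}[Trilemma, informal]
Every algorithm for \textsf{GroupCount} that is $(\Delta,\beta)$-accurate, continually $(\eps,\delta)$-DP, and $(\rho,\eta)$-retroactive has
\[
\beta+\delta+\eta\ge1-o(1).
\]
For $\eps\ge1$, this is matched by choosing at random which of the three requirements to abandon.
\end{corollary}

Thus a polynomial separation holds even for $\delta=0.99$ with small $\beta$ and $\eta$. Its exponent, $1/16$, also exceeds the $1/18$ of~\cite{CDK26}. With $\ell=\lfloor T^{1/200}\rfloor$, our bounds tolerate polynomially large $\eps$ and $\rho$ at error $T^{1/40}$, and the fractions of known and of missed records are polynomially small.

These results require a new function. Recall from~\cite{CDK26} that \textsf{CappedCount} is
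$\max_Q\min\{c_Q,|S\cap Q|\}/\sqrt{1+|S|}$, where $S$ is the multiset of current points and $c_Q$ is the number of current copies of the subset query $Q$.

\begin{proposition}\label{prop:sub}
For every $\delta\in(0,1]$, \textsf{CappedCount} has an exactly retroactive, continually $(0,\delta)$-DP algorithm that is $\bigl(O(\sqrt{\log(T)/\delta}),T^{-100}\bigr)$-accurate.
\end{proposition}

The proof is in Appendix~\ref{app:sub}. All our results are information-theoretic. Query records have quasipolynomial length already in the main case, and the attack ends with an exhaustive search. We do not know whether the attack can be made efficient.

\subsection{Technical overview}

Proposition~\ref{prop:sub} works because a sum over individual records can be estimated from a sample. In \textsf{GroupCount}, each term of the sum depends on $k$ records, and the stream decides how the records are grouped. Any set containing a $1/\ell$ fraction of the slots meets almost every random group, so an algorithm cannot afford to ignore such a set. The proof must show that no other method hides it either.

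\paragraph{Positive result.}
As in~\cite{CDK26}, a private histogram identifies the frequent queries and private multiplicative weights (PMW)~\cite{HR10} evaluates them. We cannot use their dynamic PMW on the table, because one point affects a new table entry each time its group changes. Instead we run a single instance of PMW that tracks the moving table, using the fixed-share update of~\cite{HW98}. A similar update appears in~\cite{CKLT18}. The table has at most $m^2$ entries and changes in at most $k$ of them per step. This yields error about $(Tm^2)^{1/4}$, which explains the normalization $\alpha$.

\paragraph{Negative result.}
The attacker repeatedly partitions the slots into groups. A few {\em core} groups consist of slots it knows, and the other, {\em hidden}, groups contain none of those slots. In each {\em block} of queries it assigns a random sign to every possible content of every group, and biases the signs of the true contents of the core groups. An accurate algorithm must report this bias. Had the earlier blocks never happened, it could not tell core groups from hidden ones, so its answers would also correlate with the signs of the hidden contents. Retroactivity transfers this correlation to the actual execution.

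The division into core and hidden parts, the encoding of a block, and the comparison with an erased history come from~\cite{CDK26}, who build on Dwork, Naor, and Vadhan~\cite{DNV12}. They bound the {\em expected} correlation and then contradict DP. We change both steps.
\begin{enumerate}
\item We draw the bias from a binomial distribution. The hidden contribution is then conditionally hypergeometric, and the correlation has an exponential tail bound. Each block exhibits it with probability $1-\beta-\eta-o(1)$, even for large $\rho$.
\item We replace the appeal to privacy by list decoding. Whatever the algorithm answers, fewer than $m$ mutually distant databases can exhibit the correlation in a $1/\ell$ fraction of the blocks. A few more known records then single out one that is close to the truth.
\end{enumerate}

\subsection{Additional Related Works}

A.~Cohen et al.~\cite{CKNS26} reconstruct undeleted records using very few deletions, for a task that can be solved privately {\em once}. Their attack works against every accurate sequence of answers, so their task has no comparably accurate continually DP algorithm. Kaplan et al.~\cite{KKMNS26} show that retroactivity excludes instance-adaptive error for privately counting distinct elements. Ullah et al.~\cite{UMR21} use total-variation stability, that is, $(0,\delta)$-DP, as a tool for unlearning.

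Our decoding step uses ideas from coding theory. Restricting a word to many subsets amplifies distance~\cite{ABNNR92} and permits approximate list decoding~\cite{IJKW10}. Bounding a sum over the entire list is in the spirit of Wootters~\cite{Woo13} and of~\cite[Lemma~B.4]{CDK26}. Selecting from a list with side information was studied by Guruswami~\cite{Gur03}.

\section{A Positive Result for Continual DP}

\begin{theorem}[Continual DP alone]\label{thm:upper}
\textsf{GroupCount} has a continually $(1,T^{-100})$-DP algorithm that is $(O(\log^3T),T^{-100})$-accurate. The implicit constant does not depend on $\ell$.
\end{theorem}

\begin{observation}\label{obs:sens}
Every table has at most $m^2$ entries. If $D'$ is $D$ with one more occurrence, then $|V(D)\triangle V(D')|\le k$.
\end{observation}

\begin{proof}
Isolated groups are pairwise disjoint, so there are at most $n/k=m^2$ of them. A new query does not affect the table, and a new point replaces at most one entry. A new group that is isolated adds one entry. Any other new group removes the entries of the isolated groups it meets, of which there are at most $k$.
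\end{proof}

We need two standard tools. In both, $0<\eps,\delta,\beta\le1/2$.

\begin{lemma}[Sparse histograms; see {\cite[Lemma~2.4]{CDK26}} and~\cite{KKMNS26}]\label{lem:hist}
For streams over any finite universe, there is a continually $(\eps,\delta)$-DP mechanism that outputs at each time $t$ a set $R_t$ of at most $T$ values and estimates $\widehat c_q(t)$ of all multiplicities, with $\widehat c_q(t)=0$ for $q\notin R_t$. With probability at least $1-\beta$, all estimates at all times have error $O(\eps^{-1}\log^2T\,\log(T/(\delta\beta)))$.
\end{lemma}

\begin{lemma}[Sparse vector; see {\cite[Section~3.6]{DR14}}]\label{lem:svt}
Fix a threshold $\tau$ and integers $c\le K$. There is an $(\eps,\delta)$-DP mechanism that receives up to $K$ adaptively chosen functions of its input, each of sensitivity at most $k$. It answers each with ``above'' or ``below'', and halts after the $c$-th ``above''. With probability at least $1-\beta$, every function answered ``above'' has value at least $\tau-E$ and every function answered ``below'' has value at most $\tau+E$, where
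$E=O(\eps^{-1}k\sqrt{c\log(1/\delta)}\,\log(K/\beta))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $N=m^2$ and $V_t=V(D_t)$. Add to $U$ a dummy element $\star$ on which all queries vanish. The algorithm is as follows.
\begin{enumerate}
\item Start $\mathsf{Hist}$ from Lemma~\ref{lem:hist} and $\mathsf{Sparse}$ from Lemma~\ref{lem:svt}, each with $\eps=1/2$ and $\delta=\beta=T^{-100}/2$. For $\mathsf{Sparse}$ take $\tau=2\alpha$, $c=\lceil T^{13/16}\rceil$, and $K=4T^2$. Let $w$ be the uniform distribution on $U\cup\{\star\}$.
\item At each time $t$:
\begin{enumerate}
\item Give $\mathsf{Hist}$ the update if it concerns a query, and a no-op otherwise. Receive $R_t$ and the estimates $\widehat c_q(t)$.
\item For each $q\in R_t$ in a fixed order, submit to $\mathsf{Sparse}$ the functions $s\cdot(q(V_t)-N\langle w,q\rangle)$ for $s=1$ and $s=-1$. On an answer ``above'', make a {\em correction} and start $q$ again. A correction multiplies each $w(v)$ by $e^{s\alpha q(v)/N}$, normalizes, and mixes in the uniform distribution with weight $1/N$. When both answers are ``below'', set $\widehat a_q=N\langle w,q\rangle$.
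\item Output the maximum of $0$ and the numbers $\min\{\widehat c_q(t),\widehat a_q/\alpha,\Lambda\}$ for $q\in R_t$. If $\mathsf{Sparse}$ has halted, output $0$.
\end{enumerate}
\end{enumerate}
At most $2(T^2+c)\le K$ functions are submitted.

\paragraph{Privacy.}
The transcript of $\mathsf{Hist}$ does not depend on $\mathsf{Sparse}$. Given that transcript, the current $t$, $q$, and $w$ are determined by the earlier answers of $\mathsf{Sparse}$. By Observation~\ref{obs:sens}, each submitted function has sensitivity at most $k$ as a function of the stream. The outputs are computed from the two transcripts, so composition gives $(1,T^{-100})$-DP.

\paragraph{Utility.}
Assume both accuracy guarantees, which hold together with probability at least $1-T^{-100}$. The error of $\mathsf{Hist}$ is some $h=O(\log^3T)$, and that of $\mathsf{Sparse}$ is $O(\ell^{7/2}T^{13/32})\le\alpha$.

We first show that $\mathsf{Sparse}$ does not halt. Pad $V_t$ with copies of $\star$ to a multiset $\overline V_t$ of size $N$, and let
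\[
\Psi=\sum_{v\in\overline V_t}\ln\frac1{w(v)}\ \ge0 .
\]
We always have $w(v)\ge1/(N(|U|+1))$ and $|U|\le n^k2^{k\ell}$, so each term is at most $2k\ell$. An update replaces at most $k$ elements of $\overline V_t$. Hence the initial value of $\Psi$ and all increases caused by updates total at most $2k\ell N+2k^2\ell T\le16\ell^5T$.

At a correction, $s\cdot(q(V_t)-N\langle w,q\rangle)\ge\alpha$. By Hoeffding's lemma, the normalizing constant $Z$ satisfies $\ln Z\le s\alpha\langle w,q\rangle/N+\alpha^2/(2N^2)$. Reweighting therefore changes $\Psi$ by
\[
-s\alpha\,q(V_t)/N+N\ln Z\le-\alpha^2/(2N).
\]
Mixing adds at most $-N\ln(1-1/N)\le2$. So a correction lowers $\Psi$ by at least $\alpha^2/(4N)\ge\ell^8T^{3/16}/4$, and there are at most $64T^{13/16}/\ell^3<c$ corrections.

It follows that $|\widehat a_q-q(V_t)|\le3\alpha$ for every $q\in R_t$. A query outside $R_t$ has multiplicity at most $h$, so it contributes at most $h$ to $F$. The error is at most $\max\{h,3\}$.
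\end{proof}

\section{A Negative Result for Retroactivity}

The reconstruction experiment has a secret $x\in\Sigma^n$. The first $n$ updates insert the points $(1,x_1),\ldots,(n,x_n)$. The attacker samples some slots at random and is told their values. It then supplies the remaining updates, all before seeing any output. These involve only groups and queries. Finally it reads the outputs and returns $\widehat x\in\Sigma^n$. The distance between two elements of $\Sigma^n$ is the number of slots in which they differ.

\begin{theorem}[Reconstruction]\label{thm:main}
There is a computationally unbounded attacker, told at most $2n/\ell$ values, with the following property. Let $A$ be $(\Delta,\beta)$-accurate for \textsf{GroupCount} and $(\rho,\eta)$-retroactive with $\rho\le\ell$. Then, for every $x\in\Sigma^n$, the attacker's output is within distance $3n/\ell$ of $x$ with probability at least $1-\beta-\eta-4/\ell$.

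In place of $(\Delta,\beta)$-accuracy, it suffices that $A$ have error at most $\Delta$ with probability at least $1-\beta/16$ at each single time of each fixed stream.
\end{theorem}

The attack uses the following encoding, which is extracted from the proof of~\cite[Lemma~B.1]{CDK26}.

\begin{lemma}[Encoding]\label{lem:enc}
There are $M=O(m\log m)$, a matrix $H\in\{-1,1\}^{M\times m}$, and for each $E\ge0$ a decoder $\mathbb R^M\to\mathbb R^m$ with the following property. Suppose that $\mu\in\{-m,\ldots,m\}^m$ and $|\widehat v_r-(H\mu)_r|\le E$ for all but at most $M/8$ indices $r$. Then the decoder maps $\widehat v$ to a vector $Y$ with $\|Y-\mu\|_2\le8E$.
\end{lemma}

\paragraph{The attack.}
Set
\[
m_0=m/\ell,\qquad m_1=m-m_0,\qquad \sigma=m/\ell^2,\qquad \theta=m\ell^2/16 .
\]
The first three are even integers, and $\sigma^2>m_1$. The attacker samples a uniform set $W\subseteq[n]$ of size $n/\ell=kmm_0$. Independently, it samples $\ell^3$ uniform {\em test slots} with replacement. It is told $x$ on these $n/\ell+\ell^3\le2n/\ell$ slots. It then runs $2\ell m$ {\em epochs}, each with fresh randomness and the same $W$. An epoch has three steps.

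\begin{enumerate}
\item For each $b\in[m]$, draw a uniform $m_0$-subset $I_b\subseteq[m]$. Form an array $\mathbf G=(G_{b,a})_{b,a\in[m]}$ of groups as follows. The {\em core} groups, those with $a\in I_b$, form a uniform ordered partition of $W$. The remaining {\em hidden} groups form a uniform ordered partition of $[n]\setminus W$. Insert the groups in the lexicographic order of $(b,a)$.

\item Run $\ell m$ {\em blocks}, each with fresh randomness:
\begin{enumerate}
\item For each $b$, let $C_b$ be a sum of $\sigma^2-m_1$ independent fair signs. The block is {\em regular} if $|C_b|\le m_0$ for all $b$.
\item Choose a sign $p(G,z)$ for every group $G$ of the array and every $z\in\Sigma^G$. In a regular block, independently for each $b$, the vector $(p(G_{b,a},x_{G_{b,a}}))_{a\in I_b}$ is uniform among the sign vectors with sum $C_b$. All other signs, including all signs of an irregular block, are independent and fair. This step uses only $x_W$.
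\item For each $r\in[M]$, define $q_r(G_{b,a},z)=H_{rb}\,p(G_{b,a},z)$, and let $q_r$ vanish on the rest of $U$. Insert $\Lambda$ copies of $q_r$ and delete them. Then do the same for $-q_r$. Let $A_r^+$ and $A_r^-$ be the outputs just after the last insertion of $q_r$ and of $-q_r$.
\end{enumerate}

\item Delete the groups.
\end{enumerate}
There are $2\ell^2m^2=n$ blocks in all. The number of updates is
\[
n+4\ell m^3+4nM\Lambda=O(T/\ell^2)\le T,
\]
and no-ops complete the stream.

For each block, the attacker applies the decoder with $E=2\alpha\Delta$ to the estimates $\widehat v_r=\alpha(A_r^+-A_r^-)$. Let $\xi\in\{-1,1\}^m$ be the vector of signs of the result $Y$, with zero counted as positive. For a candidate $y\in\Sigma^n$, put
\[
\score(y)=\sum_{b=1}^m\xi_b\sum_{a\notin I_b}p(G_{b,a},y_{G_{b,a}}).
\]
The block {\em endorses} $y$ if $\score(y)\ge\theta$. A candidate is {\em plausible} if $y_W=x_W$ and at least $n/\ell$ blocks endorse it. Without using the test slots, the attacker picks a maximal list $\mathcal L$ of plausible candidates whose pairwise distances are at least $n/\ell$. It returns a member of $\mathcal L$ with the fewest errors on the test slots, or the all-zero vector if $\mathcal L$ is empty.

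The analysis rests on two lemmas.

\begin{lemma}[The secret is endorsed]\label{lem:signal}
Under the hypotheses of Theorem~\ref{thm:main}, each block endorses $x$ with probability at least $1-\beta-\eta-1/\ell$.
\end{lemma}

\begin{lemma}[The list is short]\label{lem:list}
For every algorithm $A$ and every $x$, we have $|\mathcal L|<m$ with probability at least $1-1/T$.
\end{lemma}

Appendix~\ref{app:lemmas} proves Lemmas~\ref{lem:enc}--\ref{lem:list}. Here we derive the theorem and its consequences.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\beta+\eta+1/\ell\le1$. Apply Markov's inequality to the fraction of blocks that do not endorse $x$. By Lemma~\ref{lem:signal},
\[
\Prb[x\text{ is not plausible}]\le\frac{\beta+\eta+1/\ell}{1-1/\ell}\le\beta+\eta+\frac3\ell .
\]
Suppose that $x$ is plausible and $|\mathcal L|<m$. By maximality, some member of $\mathcal L$ is within distance $n/\ell$ of $x$.

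The test slots are independent of $\mathcal L$. By Hoeffding's inequality, except with probability $2me^{-2\ell}\le1/T$, every member's error rate on them is within $1/\ell$ of its error rate on $[n]$. The selected member is then within distance $3n/\ell$ of $x$. With Lemma~\ref{lem:list}, the total failure probability is at most $\beta+\eta+3/\ell+2/T\le\beta+\eta+4/\ell$.
\end{proof}

\begin{corollary}[Trilemma]\label{cor:tri}
If $A$ satisfies the hypotheses of Theorem~\ref{thm:main} and is continually $(\eps,\delta)$-DP with $\eps\le\ell/2$, then
\[
\beta+\delta+\eta\ge1-10/\ell .
\]
Conversely, let $\beta,\delta,\eta\ge0$ sum to one. Then \textsf{GroupCount} has an algorithm that is $(O(\log^3T),\beta+T^{-100})$-accurate, continually $(1,\delta+T^{-100})$-DP, and $(0,\eta)$-retroactive.
\end{corollary}

\begin{proof}
Draw $x\in\Sigma^n$ and $i\in[n]$ uniformly and run the attack. Let $\mathcal E$ be the event that slot $i$ was not told to the attacker and $\widehat x_i=x_i$. When the attack succeeds, at most $5n/\ell$ slots are told or wrong. Thus $\Prb[\mathcal E]\ge1-\beta-\eta-9/\ell$.

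Now repeat the experiment with the $i$-th update replaced by a no-op. If slot $i$ is not told, neither the algorithm nor the attacker receives anything that depends on $x_i$. So $\mathcal E$ now has probability at most $2^{-\ell}$. For fixed $x$, $i$, and attacker's coins, the two streams are neighbors and $\mathcal E$ is the same event about the outputs. Applying DP and averaging gives
\[
1-\beta-\eta-9/\ell\le e^{\ell/2}2^{-\ell}+\delta\le1/\ell+\delta .
\]

For the converse, make one random choice at the start. With probability $\beta$, always output zero. With probability $\delta$, always output $F(D_t)$. With probability $\eta$, run the algorithm of Theorem~\ref{thm:upper}. Each branch meets two of the three requirements, and gives up only the one whose parameter is its probability.
\end{proof}

\begin{remark}[The side information cannot be dropped]
Define $\overline F$ like $F$, with $q(V(D))$ replaced by its mean over uniformly random slot values. Consider the algorithm that outputs $\overline F(D_t)$ when this is within $1$ of $F(D_t)$, and $F(D_t)$ otherwise. It is exactly retroactive and has error at most $1$.

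Suppose $x$ is uniform, and the later updates involve only groups and queries chosen independently of $x$. Given those updates, each relevant $q(V(D_t))$ is a sum of at most $m^2$ independent terms in $[-1,1]$. Except with probability $2T^2e^{-\alpha^2/(2m^2)}\le T^{-100}$, the algorithm outputs $\overline F(D_t)$ throughout, and these values do not depend on $x$.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{ABNNR92} N.~Alon, J.~Bruck, J.~Naor, M.~Naor, and R.~Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. {\em IEEE Trans.\ Inf.\ Theory}, 1992.

\bibitem{CY15} Y.~Cao and J.~Yang. Towards making systems forget with machine unlearning. {\em IEEE S\&P}, 2015.

\bibitem{CSS11} T.-H.~H.~Chan, E.~Shi, and D.~Song. Private and continual release of statistics. {\em ACM TISSEC}, 2011.

\bibitem{CKNS26} A.~Cohen, R.~Kohen, K.~Nissim, and U.~Stemmer. Protecting the undeleted in machine unlearning. arXiv:2602.16697, 2026.

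\bibitem{CDK26} E.~Cohen, T.~Dick, H.~Kaplan, R.~Kohen, A.~Kulesza, K.~Nissim, and U.~Stemmer. Continual differential privacy versus retroactivity. arXiv:2611.39725, 2026.

\bibitem{CKLT18} R.~Cummings, S.~Krehbiel, K.~Lai, and U.~Tantipongpipat. Differential privacy for growing databases. {\em NeurIPS}, 2018.

\bibitem{DIL07} E.~Demaine, J.~Iacono, and S.~Langerman. Retroactive data structures. {\em ACM Trans.\ Algorithms}, 2007.

\bibitem{DN03} I.~Dinur and K.~Nissim. Revealing information while preserving privacy. {\em PODS}, 2003.

\bibitem{DNPR10} C.~Dwork, M.~Naor, T.~Pitassi, and G.~Rothblum. Differential privacy under continual observation. {\em STOC}, 2010.

\bibitem{DNV12} C.~Dwork, M.~Naor, and S.~Vadhan. The privacy of the analyst and the power of the state. {\em FOCS}, 2012.

\bibitem{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. {\em Found.\ Trends Theor.\ Comput.\ Sci.}, 2014.

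\bibitem{Gur03} V.~Guruswami. List decoding with side information. {\em CCC}, 2003.

\bibitem{HR10} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. {\em FOCS}, 2010.

\bibitem{HW98} M.~Herbster and M.~Warmuth. Tracking the best expert. {\em Machine Learning}, 1998.

\bibitem{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em JASA}, 1963.

\bibitem{IJKW10} R.~Impagliazzo, R.~Jaiswal, V.~Kabanets, and A.~Wigderson. Uniform direct product theorems: simplified, optimized, and derandomized. {\em SIAM J.\ Comput.}, 2010.

\bibitem{KKMNS26} H.~Kaplan, R.~Kohen, Y.~Mansour, K.~Nissim, and U.~Stemmer. Machine unlearning as private retroactive algorithms. arXiv:2609.05329, 2026.

\bibitem{UMR21} E.~Ullah, T.~Mai, A.~Rao, R.~Rossi, and R.~Arora. Machine unlearning via algorithmic stability. {\em COLT}, 2021.

\bibitem{Woo13} M.~Wootters. On the list decodability of random linear codes with large error rates. {\em STOC}, 2013.

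\end{thebibliography}

\appendix

\section{Subsampling for \textsf{CappedCount}}\label{app:sub}

We prove Proposition~\ref{prop:sub}. Mark each time step independently with probability $\delta$. For each count $z$ of the form $|S|$, $c_Q$, or $|S\cap Q|$, let $\widehat z$ be $1/\delta$ times the number of counted occurrences whose insertion time is marked. Output the \textsf{CappedCount} formula evaluated on these estimates.

\paragraph{Retroactivity and privacy.}
Given the marks, the output at time $t$ is a function of $D_t$, so the algorithm is exactly retroactive. The databases of neighboring streams differ only in one occurrence. With probability $1-\delta$ its insertion time is unmarked, and then the two transcripts coincide.

\paragraph{Utility.}
Only queries that appear in the stream contribute, so $O(T^2)$ counts matter. By Bernstein's inequality, with probability at least $1-T^{-100}$ they all satisfy $|\widehat z-z|\le\sqrt{zh}+h$, where $h=O(\log(T)/\delta)$. Considering the cases $z\ge h$ and $z<h$ gives $|\sqrt{\widehat z}-\sqrt z|\le2\sqrt h$.

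Hence $a=\sqrt{\min\{c_Q,|S\cap Q|\}}$ and $b=\sqrt{1+|S|}$ are each estimated within $2\sqrt h$. Both the true and the estimated pair lie in the convex region $\{0\le a\le b,\ b\ge1\}$. There the partial derivatives of $a^2/b$ are at most $2$ and $1$ in absolute value. The error is therefore at most $6\sqrt h$. \qed

\section{Proofs of the reconstruction lemmas}\label{app:lemmas}

\paragraph{Roadmap.}
Section~\ref{app:enc} recalls the encoding argument. Section~\ref{app:signal} analyzes one block, and is the only place where accuracy and retroactivity are used. Section~\ref{app:list} bounds the size of the list.

We use two facts about a sum $X=\sum_ia_is_i$ of independent fair signs with real coefficients:
\begin{equation}\label{eq:signs}
\E X^4\le3\|a\|_2^4,\qquad \Prb[X\ge t]\le e^{-t^2/(2\|a\|_2^2)}\quad(t>0).
\end{equation}

\subsection{The encoding}\label{app:enc}

\begin{proof}[Proof of Lemma~\ref{lem:enc}, following~\cite{CDK26}]
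Choose $H$ uniformly. For fixed $v\ne0$, the Paley--Zygmund inequality and~\eqref{eq:signs} show that $|(Hv)_r|\ge\|v\|_2/4$ with probability at least $(15/16)^2/3>0.29$, independently for each $r$. Apply Hoeffding's inequality and a union bound over $v\in\{-2m,\ldots,2m\}^m$. For some $M=O(m\log m)$, we obtain a matrix for which every such $v$ has more than $M/4$ rows with $|(Hv)_r|\ge\|v\|_2/4$.

The decoder returns the first $Y\in\{-m,\ldots,m\}^m$ satisfying $|\widehat v_r-(HY)_r|\le E$ outside at most $M/8$ rows, and zero if there is none. Under the hypothesis, $\mu$ is such a vector. Then $|(H(Y-\mu))_r|\le2E$ outside at most $M/4$ rows, which gives $\|Y-\mu\|_2/4\le2E$.
\end{proof}

\subsection{Accuracy and retroactivity force endorsement}\label{app:signal}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
Fix $x$ and a block. Let $s_{b,a}=p(G_{b,a},x_{G_{b,a}})$ be the sign of the true content of a group, and put
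\[
\mu_b=\sum_{a=1}^ms_{b,a},\qquad B_b=\sum_{a\notin I_b}s_{b,a},\qquad \nu=C+B,\qquad \kappa=m_1/\sigma^2 .
\]
The $\nu_b$ are independent sums of $\sigma^2$ fair signs, and $\mu=\nu$ in a regular block. We will bound the two terms of
\begin{equation}\label{eq:split}
\score(x)=\langle\xi,B\rangle=\kappa\langle\xi,\nu\rangle+\langle\xi,B-\kappa\nu\rangle .
\end{equation}

\paragraph{Using accuracy.}
Call the block {\em typical} if it is regular, $\|H\nu\|_\infty\le\ell\sigma\sqrt m$, and $\|\nu\|_1\ge m\sigma/2$. Since $m_0=\ell\sigma$, the first two conditions fail with total probability at most $2(m+M)e^{-\ell^2/2}$, by~\eqref{eq:signs}. H\"older's inequality gives
\[
\E|\nu_b|\ge\frac{(\E\nu_b^2)^{3/2}}{(\E\nu_b^4)^{1/2}}\ge\frac{\sigma}{\sqrt3},
\]
and $|\nu_b|$ has variance at most $\sigma^2$. By Chebyshev's inequality, the third condition fails with probability $O(1/m)$. So the block is typical with probability at least $1-1/(2\ell)$.

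Call $r$ {\em bad} if $A_r^+$ or $A_r^-$ has error greater than $\Delta$. The stream is chosen independently of the algorithm's coins. Under $(\Delta,\beta)$-accuracy, there is thus no bad index with probability at least $1-\beta$. Under the single-time hypothesis, the expected number of bad indices is at most $\beta M/8$. In both cases, with probability at least $1-\beta$ there are at most $M/8$ bad indices.

Suppose that this holds and that the block is typical. All groups of the array are isolated, so $q_r(V)=(H\mu)_r$. Moreover,
\[
|(H\mu)_r|\le\ell\sigma\sqrt m=m^{3/2}/\ell\le\alpha\Lambda .
\]
When $A_r^\pm$ is output, $F$ therefore equals $\max\{0,\pm(H\mu)_r/\alpha\}$. Hence $|\widehat v_r-(H\mu)_r|\le2\alpha\Delta$ unless $r$ is bad. Since $\alpha\Delta=T^{15/32}/\ell^3\le3\sigma\sqrt m/\ell$, Lemma~\ref{lem:enc} yields
\[
\|Y-\nu\|_1\le16\sqrt m\,\alpha\Delta\le48m\sigma/\ell\le m\sigma/8 .
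\]
As $\langle\xi,Y\rangle=\|Y\|_1$, we get $\langle\xi,\nu\rangle\ge\|\nu\|_1-2\|Y-\nu\|_1\ge m\sigma/4$. Also $\kappa m\sigma/4=m_1\ell^2/4\ge2\theta$. We conclude that
\begin{equation}\label{eq:first}
\Prb\bigl[\text{regular and }\kappa\langle\xi,\nu\rangle\ge2\theta\bigr]\ge1-\beta-\frac1{2\ell}.
\end{equation}

\paragraph{The erased execution.}
Let $t_0$ be the time of the first update of the block. Form an {\em erased} stream by turning every update before $t_0$ into a no-op, except the insertions of the points and of the current epoch's groups. Every omitted occurrence was deleted before $t_0$ in the original stream. So the two streams have the same databases, including insertion times, from $t_0$ on.

Let $\xi'$ be the sign vector computed from the block's outputs on the erased stream. Up to the end of the block, that stream is determined by $\mathbf G$ and $p$, since $x$ is fixed. As $A$ is online, $\xi'=f(\mathbf G,p,\omega)$ for a fixed function $f$, where $\omega$ denotes the coins of $A$.

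We now determine the law of $(\mathbf G,p)$ given a value of $(C,B)$ for which the block is regular. Given $I=(I_b)_b$, the array $\mathbf G$ is a uniform ordered partition of $[n]$, because $W$ is uniform. The law of $(C,B)$ does not depend on $(\mathbf G,I)$. Hence $\mathbf G$, $I$, and $(C,B)$ are independent.

Given $\mathbf G$, $C$, and $B$, the vectors $(s_{b,a})_a$ are independent over $b$. Each is obtained by placing a uniform vector with sum $C_b$ on the uniform set $I_b$, and a uniform vector with sum $B_b$ on its complement. Its law is invariant under permutations of $[m]$, so it is uniform among the sign vectors with sum $\nu_b$. The other signs of $p$ are independent and fair. Thus the conditional law of $(\mathbf G,p)$ depends on $(C,B)$ only through $\nu$. Denote it by $P_\nu$. For values of $\nu$ that no regular block produces, let $P_\nu$ be an arbitrary fixed law on pairs $(\mathbf G,p)$.

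Consider an auxiliary experiment that draws $(C,B)$ as before, {\em always} draws $(\mathbf G,p)$ from $P_\nu$, and sets $\xi'=f(\mathbf G,p,\omega)$. On the event that the block is regular, it gives $(C,B,\xi')$ the same law as the erased execution. In the auxiliary experiment, $\xi'$ and $B$ are independent given $\nu$. Given $\nu$, the $B_b$ are independent, and $B_b$ is a sum of $m_1$ draws without replacement from $\sigma^2$ signs whose total is $\nu_b$. By comparison with sampling with replacement~\cite[Theorem~4]{Hoe63} and Hoeffding's lemma,
\[
\E\bigl[e^{\lambda(B_b-\kappa\nu_b)}\mid\nu\bigr]\le e^{m_1\lambda^2/2}\qquad\text{for all real }\lambda .
\]
Condition on $(\nu,\xi')$ and apply the Chernoff bound. Returning to the erased execution, we obtain
\begin{equation}\label{eq:erased}
\Prb\bigl[\text{regular and }\langle\xi',B-\kappa\nu\rangle\le-\theta\bigr]\le e^{-\theta^2/(2mm_1)}\le e^{-\ell^4/512}.
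\end{equation}

\paragraph{Using retroactivity.}
Fix all of the attacker's coins. This fixes both streams, as well as $B$, $\nu$, and whether the block is regular. The event in~\eqref{eq:erased} is then an event about the outputs from time $t_0$ on, so retroactivity applies to it. Averaging over the attacker's coins gives
\begin{equation}\label{eq:second}
\Prb\bigl[\text{regular and }\langle\xi,B-\kappa\nu\rangle\le-\theta\bigr]\le e^{\rho-\ell^4/512}+\eta\le\eta+\frac1{2\ell}.
\end{equation}
By~\eqref{eq:split}, \eqref{eq:first}, and~\eqref{eq:second}, we have $\score(x)\ge\theta$ with probability at least $1-\beta-\eta-1/\ell$.
\end{proof}

\subsection{Few distant candidates are plausible}\label{app:list}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Condition on $W$ and on the sets $I_b$ of all epochs. Counted over all epochs, there are at most $2\ell m^3$ hidden groups.

\paragraph{Distant candidates disagree on most groups.}
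Put $R=2\ell m^2=n/\ell$. Fix $Z\subseteq[n]\setminus W$ with $|Z|\ge n/\ell$, and fix $R$ of the hidden positions in the arrays. Within one epoch, the union of the groups at the chosen positions is a uniform subset of $[n]\setminus W$ of its size. Different epochs are independent. So all $R$ groups avoid $Z$ with probability at most $(1-1/\ell)^{kR}\le e^{-2n}$.

There are at most $2^n$ choices of $Z$ and at most $\binom{mR}{R}\le(em)^R\le e^{n}$ choices of positions. Hence, except with probability $(2/e)^n$, every such $Z$ is avoided by fewer than $R$ hidden groups. Condition on arrays with this property.

Call $(j,G)$ a {\em cell} if $G$ is a hidden group in the epoch of block $j$. There are at most $nm^2$ cells. Let $y,y'$ agree on $W$ and have distance at least $n/\ell$, and take $Z$ to be the set where they differ. Each epoch has $\ell m$ blocks, so
\begin{equation}\label{eq:cells}
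\bigl|\{\text{cells }(j,G):y_G=y'_G\}\bigr|\le R\cdot\ell m=nm .
\end{equation}

\paragraph{A union bound over lists and answers.}
Write $p_j$ for the signs of block $j$. Under our conditioning, the signs $p_j(G,z)$, over all cells $(j,G)$ and all $z\in\Sigma^G$, are independent and fair. Fix
\begin{itemize}
\item candidates $y^1,\ldots,y^m$ that agree with $x$ on $W$ and have pairwise distances at least $n/\ell$;
\item sets of blocks $J_1,\ldots,J_m\subseteq[n]$;
\item vectors $\xi^1,\ldots,\xi^n\in\{-1,1\}^m$.
\end{itemize}
There are at most $2^{(\ell+2)nm}$ choices. Let $\score_j$ be the score of block $j$ computed with the fixed vector $\xi^j$, and let
\[
X=\sum_{h=1}^m\ \sum_{j\in J_h}\score_j(y^h).
\]
This is a linear combination of the signs $p_j(G,z)$. The coefficient of $p_j(G,z)$ has absolute value at most $|\{h:y^h_G=z\}|$. By~\eqref{eq:cells}, the squared coefficients sum to at most
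\[
\sum_{h,h'}\bigl|\{\text{cells }(j,G):y^h_G=y^{h'}_G\}\bigr|\le m\cdot nm^2+m^2\cdot nm=2nm^3 .
\]
Since $mn\theta/\ell=nm^2\ell/16$, the tail bound in~\eqref{eq:signs} gives
\[
\Prb[X\ge mn\theta/\ell]\le e^{-nm\ell^2/1024}.
\]
For large $T$, a union bound shows that, except with probability $e^{-nm}$, we have $X<mn\theta/\ell$ for all the choices at once.

Suppose that $|\mathcal L|\ge m$. Take $m$ of its members as the $y^h$, the blocks endorsing $y^h$ as $J_h$, and the sign vectors actually computed from the outputs as the $\xi^j$. This choice has $X\ge m\cdot(n/\ell)\cdot\theta$. The union bound covers it, regardless of how the outputs depend on the signs. Therefore
\[
\Prb[|\mathcal L|\ge m]\le(2/e)^n+e^{-nm}\le1/T. \qedhere
\]
\end{proof}

\end{document}
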